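# An Eigenvector Margin for Securing Distributed Filters Under Time-Varying Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed filtering of a linear time-invariant system over a connected undirected network, when an attacker can rewrite the observations of any $s$ sensors at each time. Messages are not attacked, and bounds on the noise and the initial error are known. He, Ren, Sandberg, and Johansson proved that a saturation-based filter has bounded error if the norm of the system matrix is at most slightly above one, the sensors communicate often enough between samples, and an eigenvalue condition holds. We replace that condition by a weaker one: an $\ell_1$ margin, averaged along eigenvector trajectories, must be positive. For every system of spectral radius one that satisfies it, we construct a saturation-based filter with one communication per sample. Its error decays exponentially to a constant multiple of the noise bounds. For systems of spectral radius one with process noise, the condition is also necessary in a class of filters with mode-preserving gains, arbitrary prescribed innovation nonlinearities, and any communication rate. It is not necessary for unrestricted estimators in general. When the norm and the spectral radius both equal one, we find the exact critical saturation level of the original filter. Finally, a windowed filter with finitely many communications per sample handles arbitrarily unstable systems under the margin condition.

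## 1. Introduction

A sensor network that monitors a physical process should keep working when some of its observations are forged. A simple defense is to saturate each local innovation and then average the estimates among neighbors. Each sensor stores and transmits one state estimate, and raw observations are never relayed.

He, Ren, Sandberg, and Johansson [1] analyzed this filter for $N$ sensors with unit observation vectors $C_i$, of which a time-varying set of at most $s$ is attacked. Their main result bounds the estimation error under an inequality on the filter parameters. They show that the inequality can be met for system matrices with $\|A\|\in[1,1+\epsilon)$, for some $\epsilon>0$, exactly when

$$
\lambda_0:=\min_{|\mathcal J|=N-s}\lambda_{\min}\Big(\sum_{i\in\mathcal J}C_i^{\sf T}C_i\Big)>s. \tag{1}
$$

Their construction takes the number $L$ of communications per sample sufficiently large, and they list $L=1$ as a future direction. Condition (1) requires the state to be observable from a single sample. Taking traces shows that it also forces $s<N/(n+1)$ in dimension $n$.

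This paper addresses three questions:

1. When is one communication per sample enough?
2. Which condition on the sensors decides whether a saturation-based filter can be secured?
3. Can the restriction on $\|A\|$ be removed?

### Related Work

For a fixed attacked set, centralized estimation is governed by observability or detectability after removing any $2s$ sensors [2], [3]. Recovery by $\ell_1$ minimization requires a null space property [2], [4], and Han, Mo, and Xie [5] obtained related conditions for convex static estimators. Time-varying attacks have been treated centrally by batch optimization [6], [7], by fusing and resetting local observers under an assumption on the eigenvalues [8], and by proximal observers [9].

The distributed observers of Lee, Kim, and Shim [10] and of Mao and Tabuada [11] assume a fixed attacked set. So does that of Mitra and Sundaram [12], which tolerates forged messages on sufficiently robust graphs. Saturated innovations with decaying thresholds were developed for static parameters by Chen, Kar, and Moura [13], [14].

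Ganesh, Reiffers-Masson, and Thoppe [15] proved that the null space property governs a sign-based recursion for a static parameter at a central server; see [16] for rates. Our Lemma 1 adapts their Lyapunov inequality to saturation. To our knowledge, [1] is the closest result for a dynamic state, a general connected graph, and a time-varying attacked set.

### Objectives and Contributions of the Paper

We keep the model of [1] and replace (1) by the margin condition (5), which involves only eigenvectors of $A$ whose eigenvalues have modulus at least one.

i) Under (5), one communication per sample suffices on every connected graph for every system of spectral radius one, including systems with Jordan blocks. The same design covers a small neighborhood of each such system. Without noise, the error tends to zero exponentially (Theorem 1). In [1], convergence requires a fixed attacked set and detection of all its members.

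ii) For spectral radius one and a positive process noise bound, (5) is necessary and sufficient in a class of filters with mode-preserving gains, arbitrary prescribed innovation nonlinearities, and any communication rate. It is also the exact condition for centralized weighted $\ell_1$ decoding over some finite window (Theorem 2).

iii) For the unchanged filter of [1] and any $L\ge1$, we determine the critical saturation level when the norm and spectral radius of $A$ equal one. We also find the exact replacement for (1) when $\|A\|$ ranges over an interval $[1,1+\epsilon)$ (Theorem 3).

iv) Under (5), a windowed filter with finite $L$ handles arbitrarily unstable systems (Theorem 4).

Condition (5) is strictly weaker than (1). In the simulation model of [1], it raises the tolerated number of attacked sensors from five to eight, which no estimator can exceed. In general it is not necessary for unrestricted estimators (Example 4).

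We borrow several tools. The splitting into average error and disagreement is used in [1], [13]. Our gain combines the parametric Lyapunov equation of low-gain design [17] with the dilation used for high-gain observers [18]. The reweighting in Proposition 1 follows ideas in [19], [20].

Section 2 formulates the problem. Section 3 treats the filter with one communication per sample, and Section 4 treats unstable systems. Section 5 gives examples and Section 6 concludes. The main proofs are in the Appendix.

*Notations.* Norms are Euclidean or induced Euclidean, except for $\|\cdot\|_1$. The spectral radius is $\rho(A)$, $\mathbf 1$ is the all-ones vector, and $\mathbb R_+=[0,\infty)$. We write $\operatorname{sat}_\beta(y)=\max\{-\beta,\min\{y,\beta\}\}$.

## 2. Problem Formulation

### 2.1 Graph Preliminaries

The $N\ge2$ sensors communicate over an undirected graph $\mathcal G$ with Laplacian $\mathcal L$. Let

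$$
W=I-\frac{2\mathcal L}{\lambda_2(\mathcal L)+\lambda_{\max}(\mathcal L)},\qquad J=\frac1N\mathbf 1\mathbf 1^{\sf T},\qquad \gamma=\|W-J\|.
$$

Multiplication by $W$ takes one communication between neighbors. For a connected graph, $WJ=JW=J$ and $\|W^L-J\|=\gamma^L<1$ for $L\ge1$.

### 2.2 System Model

The system is

$$
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t)+a_i(t), \tag{2}
$$

where $x(t)\in\mathbb R^n$, $y_i(t)\in\mathbb R$, and $\|C_i\|=1$. Let $C$ be the matrix with rows $C_i$. We assume $\rho(A)\ge1$, since otherwise open-loop prediction suffices.

**Assumption 1.** The bounds $\|w(t)\|\le b_w$, $|v_i(t)|\le b_v$, and $\|\hat x(0)-x(0)\|\le\eta_0$ hold with known constants and $\eta_0>0$. All sensors start from $\hat x(0)$.

**Assumption 2.** The graph $\mathcal G$ is connected.

### 2.3 Attack Model

**Assumption 3.** At each time, $a_i(t)\ne0$ for at most $s$ sensors, where $1\le s<N$ is known. The attacked set and the values $a_i(t)$ are otherwise arbitrary.

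### 2.4 Problem of Interest

Let $e_i(t)=\hat x_i(t)-x(t)$ be the error of sensor $i$. A filter is *resilient* if there is a finite $\Delta$ such that $\limsup_{t\to\infty}\|e_i(t)\|\le\Delta$ for every $i$ and all admissible initial states, noise, and attacks. We seek resilient filters and the conditions under which they exist. As in [1], the parameters are designed offline from the model.

## 3. Secured Distributed Filter

### 3.1 Filter Design

**Algorithm 1.** Choose $P\in\mathbb R^{n\times n}$, weights $\omega\in\mathbb R_+^N$, thresholds $\beta(t)>0$, and $L\ge1$. For $t\ge1$, sensor $i$ performs two steps.

1. *Observation update:*
$$\tilde x_i(t)=A\hat x_i(t-1)+\omega_iPC_i^{\sf T}\operatorname{sat}_{\beta(t)}\big(y_i(t)-C_iA\hat x_i(t-1)\big).$$
2. *Estimate consensus:* $\hat x_i(t)=\sum_j[W^L]_{ij}\tilde x_j(t)$.

The choice $P=I$, $\omega=\mathbf 1$, and constant $\beta$ gives the filter of [1], which we call the *original filter*.

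**The margin.** For $\omega\in\mathbb R_+^N$ and $z\in\mathbb R^n$, define

$$
\phi_\omega(z)=\min_{|S|\le s}\Big(\sum_{i\notin S}\omega_i|C_iz|-\sum_{i\in S}\omega_i|C_iz|\Big). \tag{3}
$$

It compares the pull of the honest sensors on a large error $z$ with that of the attacked sensors. It is even and Lipschitz in $z$, superadditive in $\omega$, and positively homogeneous in each argument. Put $\mu_0=\min_{\|z\|=1}\phi_{\mathbf 1}(z)$. The inequality $\mu_0>0$ is the classical null space property.

Let $\mathcal R$ be the set of moduli $r\ge1$ of eigenvalues of $A$. For $r\in\mathcal R$, let $\mathcal U_r$ be the span of the real and imaginary parts of the eigenvectors whose eigenvalues have modulus $r$. Let $\mathcal X_r$ be the corresponding real generalized eigenspace. Write $\mathcal X_u=\bigoplus_{r\in\mathcal R}\mathcal X_r$, and let $\mathcal X_s$ be the stable invariant complement. For $z\in\mathcal U_r$, set

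$$
\bar\phi_\omega(z)=\lim_{T\to\infty}\frac1T\sum_{k=1}^T\phi_\omega(r^{-k}A^kz),\qquad
\mu_r(\omega)=\min_{z\in\mathcal U_r,\ \|z\|=1}\bar\phi_\omega(z). \tag{4}
$$

The limit exists. Indeed, the orbit is bounded, $\phi_\omega$ can be uniformly approximated on it by polynomials, and a polynomial along the orbit is a trigonometric polynomial in $k$. The averages share a Lipschitz constant, so the convergence is uniform on the unit sphere of $\mathcal U_r$.

The *margin condition* is

$$
\text{for every }r\in\mathcal R\text{ there is }\omega\in\mathbb R_+^N\text{ with }\mu_r(\omega)>0. \tag{5}
$$

**The gain.** Fix $r\in\mathcal R$. The real Jordan form of $A/r$ gives a basis matrix $Z$ of $\mathcal X_r$ with $AZ=rZ(R+B)$. Each Jordan block of length $k$ contributes the following diagonal blocks to $R$, $B$, and two further matrices $\Pi$ and $D_\epsilon$:

$$
R:\ I_k\otimes R_0,\qquad B:\ B_k\otimes I,\qquad \Pi:\ \operatorname{diag}(1,0,\dots,0)\otimes I,\qquad D_\epsilon:\ \operatorname{diag}(1,\epsilon,\dots,\epsilon^{k-1})\otimes I.
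$$

Here $R_0$ is $\pm1$ or a planar rotation, and $B_k$ is the upper shift.

Put $M=R^{\sf T}B$. The orthogonal matrix $R$ commutes with $M$, $\Pi$, and $D_\epsilon$. The matrix $M$ is nilpotent with $\ker M=\operatorname{range}\Pi$, and $Z$ maps this space onto $\mathcal U_r$. Moreover,

$$
AZD_\epsilon=rZD_\epsilon R(I+\epsilon M),\qquad D_\epsilon=\Pi+O(\epsilon). \tag{6}
$$

For $\xi\ne0$, the polynomial $\tau\mapsto\Pi e^{\tau M}\xi$ is nonzero, because the last nonzero vector $M^k\xi$ lies in $\operatorname{range}\Pi$. Hence

$$
Q=\int_0^\infty e^{-\tau}e^{-\tau M^{\sf T}}\Pi e^{-\tau M}\,d\tau
$$

is positive definite. It commutes with $R$, and differentiating the integrand gives

$$
Q+M^{\sf T}Q+QM=\Pi. \tag{7}
$$

When $\rho(A)=1$, we take $r=1$ and use the gain

$$
P_\epsilon=ZD_\epsilon Q^{-1}\Pi Z^{\sf T}. \tag{8}
$$

### 3.2 Performance Analysis

We analyze the filter at error levels much larger than the threshold. At that scale, the disagreement and the noise are small perturbations, as the following lemma quantifies.

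**Lemma 1.** *Let $|S|\le s$ and $|u_i|\le\beta$ for all $i$. Suppose $u_i=\operatorname{sat}_\beta(C_iz+\delta_i)$ for $i\notin S$. Then*

$$
\sum_i\omega_iu_iC_iz\ge\beta\phi_\omega(z)-\beta\sum_{i\notin S}\omega_i\big(2|\delta_i|+\beta/4\big).
$$

*Proof.* Every real $y$ satisfies $y\operatorname{sat}_\beta(y)\ge\beta|y|-\beta^2/4$. Taking $y=C_iz+\delta_i$ gives $u_iC_iz\ge\beta|C_iz|-2\beta|\delta_i|-\beta^2/4$ for $i\notin S$. For $i\in S$, use $u_iC_iz\ge-\beta|C_iz|$, and sum. ∎

**Theorem 1 (Bounds).** *Let Assumptions 1–3 hold, with $\rho(A)=1$ and $\mu_1(\omega)>0$. Let $m$ be the largest length of a Jordan block with eigenvalue of modulus one. There are $\epsilon_0,c>0$, depending only on $A,Z,C,s,\omega,\mathcal G$, with the following property. For $0<\epsilon\le\epsilon_0$, Algorithm 1 with*

$$
L=1,\qquad P=P_\epsilon,\qquad \beta(t)=\epsilon^{-m}\big(\eta_0(1-\epsilon/4)^t+b_w\big)+b_v
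$$

*satisfies*

$$
\|e_i(t)\|\le c\,\beta(t)/\epsilon\qquad\text{for all }i\text{ and }t\ge0.
$$

*The same parameters give the same bound if $A$ is replaced, in both the system and the algorithm, by any $A'$ with $\|A'-A\|\le\epsilon^{m+2}$.*

*Proof.* See Appendix A. ∎

The asymptotic bound is linear in $b_w,b_v$ and independent of $\eta_0$. The theorem allows $\|A\|$ to be arbitrarily large, and it does not require observability from one sample.

To discuss necessity, we introduce two benchmarks. The first is the class of filters

$$
\hat x_i(t)=\sum_jW_{ij}(t)\Big[A\hat x_j(t-1)+PC_j^{\sf T}\psi_{j,t}\big(y_j(t)-C_jA\hat x_j(t-1)\big)\Big]. \tag{9}
$$

The matrices $W(t)$ have unit column sums, so exact averaging is allowed. The functions $\psi_{j,t}:\mathbb R\to\mathbb R$ are arbitrary but fixed in advance. They may saturate, reject large innovations, or vary with time.

We call $P$ *mode-preserving* if

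$$
A^{\sf T}p=\lambda p,\ |\lambda|=1\quad\Longrightarrow\quad AP^{\sf T}p=\bar\lambda P^{\sf T}p.
$$

Appendix C shows that $P_\epsilon$ is mode-preserving, and that $I$ is mode-preserving when $\|A\|\le1$. For $A=I$, every $P$ is.

The second benchmark is the centralized decoder with weights $h(0),\dots,h(H)\in\mathbb R_+^N$:

$$
\min_{z\in\mathcal X_u}\ \sum_{k=0}^H\sum_ih_i(k)\,|y_i(t+k)-C_iA^kz|. \tag{10}
$$

It is *exact* if, without noise, $x(t)$ is its unique minimizer for every $x(t)\in\mathcal X_u$ and every admissible attack. Define

$$
F_h(z)=\sum_{k=0}^H\phi_{h(k)}(A^kz).
$$

The cost at $x(t)+z$ exceeds the cost at $x(t)$ by at least $F_h(z)$. Equality holds when the attacker injects $C_iA^kz$ on the minimizing sets in (3). Thus (10) is exact if and only if $F_h>0$ on $\mathcal X_u\setminus\{0\}$.

**Lemma 2.** *Let $\rho(A)\ge1$.*

1. *If (5) holds, there are $H$ and $h$ with $F_h>0$ on $\mathcal X_u\setminus\{0\}$.*
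2. *If (5) fails at $r$, then for all $H$ and $h$ there is a nonzero $z\in\mathcal U_r$ with $F_h(z)\le0$.*

*Proof.* See Appendix B. ∎

**Theorem 2 (Feasibility).** *Let Assumptions 1–3 hold, with $\rho(A)=1$ and $b_w>0$. The following statements are equivalent.*

1. *Condition (5) holds.*
2. *Algorithm 1 with $L=1$ is resilient for some $\omega$, $\beta(\cdot)$, and mode-preserving $P$.*
3. *Some filter (9) with mode-preserving $P$ is resilient.*
4. *Some decoder (10) is exact.*

*Proof.* See Appendix C. ∎

Within this class, additional communication and more elaborate nonlinearities do not increase the number of tolerated attacks. The next theorem concerns the original filter.

**Theorem 3 (Original filter).** *Let Assumptions 1–3 hold, and fix any $L\ge1$.*

1. *Suppose $\|A\|=\rho(A)=1$, and put $\mu=\mu_1(\mathbf 1)$. If*
$$\beta\mu>Nb_w,$$
*the original filter is resilient, with $\Delta$ independent of $\eta_0$. If $\beta\mu<Nb_w$, some admissible attack and noise give*
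$$\liminf_{t\to\infty}\ \max_i\|e_i(t)\|/t\ge b_w-\beta\mu/N>0.$$

2. *Suppose $\mu_0>0$ and $a\gamma^L<1$, where $a=\|A\|$. Put $\nu=\mu_0/N$, $\Lambda=4/(1-a\gamma^L)$, and $q=(1-\nu^2/\Lambda)^{1/2}$. If $aq<1$ and*
$$\beta\ge\max\Big\{2b_v,\ \frac\nu\Lambda(a\eta_0+b_w),\ \frac{\nu b_w}{\Lambda(1-aq)}\Big\},$$
*then for all $i$ and $t\ge1$,*
$$\|e_i(t)\|\le\frac{\Lambda\beta}{\nu}+\frac{\sqrt N\beta\gamma^L}{1-a\gamma^L}.$$

3. *Suppose $b_w>0$. There is $\epsilon>0$ such that every $A$ with $\|A\|\in[1,1+\epsilon)$ admits a $\beta$ making the original filter resilient if and only if $\mu_0>0$.*

*Proof.* See Appendix D. ∎

Part 3 is the counterpart of [1, Theorem 2]. That theorem characterizes when a sufficient inequality is feasible, whereas part 3 characterizes resilience itself, already for $L=1$. For large $L$, we do not claim that the explicit interval for $\|A\|$ in part 2 contains the one in [1]. Section 4 removes the restriction on $\|A\|$ with a different filter.

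### 3.3 Connection with Sparse Detectability

Let $n_r=\dim\mathcal U_r$. Let $d_r$ be the minimum of $|\{i:C_iv\ne0\}|$ over complex eigenvectors $v$ whose eigenvalues have modulus $r$. The system is $2s$-sparse detectable exactly when $d_r>2s$ for all $r\in\mathcal R$.

**Proposition 1.**

1. *We have $\mu_0\ge\lambda_0-s$, and $\mu_0>0$ implies (5).*
2. *If $d_r>2sn_r$ for every $r\in\mathcal R$, then (5) holds.*
3. *If $b_w>0$ and $d_r\le2s$ for some $r\in\mathcal R$, then no estimator, even a centralized one, is resilient.*

*Proof.* See Appendix E. ∎

Part 3 is the known obstruction from [2], [3]. If $b_w>0$ and every $n_r$ equals one, parts 2 and 3 show that (5) is the limit for all estimators.

## 4. Secured Distributed Filter for Unstable Systems

### 4.1 Window-Based Distributed Filter

For larger growth rates, each sensor keeps its last $H+1$ observations and reuses them in every communication. Take $H,h$ from Lemma 2, and let $\Pi_u$ be the orthogonal projection onto $\mathcal X_u$. The variable $\zeta_i(t)$ estimates $x(t-H)$.

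**Algorithm 2.** Set $\zeta_i(H)=\hat x(0)$. For $t>H$, perform the following steps.

1. Set $\zeta_{i,0}=A\zeta_i(t-1)$.
2. For $l=1,\dots,L$, compute
$$
\zeta_{i,l}=\sum_jW_{ij}\Big[\zeta_{j,l-1}+\Pi_u\sum_{k=0}^Hh_j(k)(C_jA^k)^{\sf T}\operatorname{sat}_{\beta_l(t)}\big(y_j(t-H+k)-C_jA^k\zeta_{j,l-1}\big)\Big].
$$
3. Set $\zeta_i(t)=\zeta_{i,L}$ and $\hat x_i(t)=A^H\zeta_i(t)$.

### 4.2 Error Bounds and Convergence

Fix $\theta\in[1/2,1)$ larger than the moduli of all stable eigenvalues, and put $b(t)=\eta_0\theta^t+b_w+b_v$.

**Theorem 4 (Convergence).** *Let Assumptions 1–3 and (5) hold. There are $q\in(0,1)$ and $c_0,c>0$, independent of $L,\eta_0,b_w,b_v$, such that Algorithm 2 with*

$$
L\ge\frac{\ln(4\|A\|)}{\ln(1/q)},\qquad \beta_l(t)=c_0q^{\,l-L}b(t)
$$

*satisfies $\|e_i(t)\|\le c\,b(t)$ for all $i$ and $t>H$. If $\mu_0>0$, one can take $H=0$, $h(0)=\mathbf 1$, and $q$ depending only on $C,s,\mathcal G$.*

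*Proof.* See Appendix F. ∎

In particular, under (1), every system matrix can be handled with $O(1+\ln\|A\|)$ communications per sample.

## 5. Examples

The examples are analytical, and $b_w>0$ throughout.

**Example 1 (The model simulated in [1]).** Here $A=\left(\begin{smallmatrix}1&0.1\\0&1\end{smallmatrix}\right)$, with 18 position sensors and 12 velocity sensors. Condition (1) reads $12-s>s$, so it permits $s\le5$.

For $s=6$, the original filter is not resilient for any $\beta$ and $L$. Six attacked velocity sensors can each contribute $+\beta$, while the other six each contribute at least $-\beta$. The process noise can then increase the average velocity error by $b_w$ at every step.

The only eigenvector direction is $(1,0)^{\sf T}$, so $\mu_1(\mathbf 1)=18-2s$ for $s\le18$. With $Z=\operatorname{diag}(1,10)$, we obtain

$$
Q=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad P_\epsilon=\begin{pmatrix}2&0\\10\epsilon&0\end{pmatrix}.
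$$

Theorem 1 tolerates $s=8$ with $L=1$. By Proposition 1, no estimator tolerates $s=9$.

**Example 2 (High dimension).** Let the rows $\sqrt n\,C_i$ run through $\{\pm1\}^n$, or through any family of uniform four-wise independent sign vectors. For unit $z$ and uniformly random $i$, the variable $X=\sqrt n\,C_iz$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt3$, and Cauchy–Schwarz bounds the contribution of any $s$ sensors. Therefore

$$
\mu_0\ge\frac N{\sqrt n}\Big(\frac1{\sqrt3}-2\sqrt{s/N}\Big).
$$

For $\|A\|=1$, the original filter with suitable $\beta$ thus tolerates every $s<N/12$ in every dimension. Condition (1) requires $s<N/(n+1)$.

**Example 3 (Relative positions).** Consider vehicles, each modeled by a chain of $m\ge2$ integrators. Each sensor measures a position difference along an edge of a multigraph, whose vertices are the vehicles and a landmark at position zero. Let $d$ be its edge connectivity. No velocity is measured, so $\lambda_0=0$.

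The space $\mathcal U_1$ consists of the position vectors, and $A$ is the identity on it. Choose $\omega$ to undo the normalization of the rows. Then each $\omega_i|C_iz|$ is the length of the set of levels that separate the endpoints of edge $i$. Integrating over levels gives

$$
\phi_\omega(z)\ge(d-2s)(\max z-\min z),
$$

where the landmark is included in the maximum and minimum. So one communication per sample suffices when $d>2s$. The indicator of the side of a minimum cut without the landmark is an eigenvector seen by $d$ sensors. Hence no estimator is resilient when $d\le2s$.

**Example 4 (A limitation).** Let $A$ rotate the plane by an irrational multiple of $\pi$, and let $C_i=(\cos(\pi i/N),\sin(\pi i/N))$. The $s$ largest outputs come from the directions within $\pi s/(2N)$ of the state, modulo $\pi$. Equidistribution gives

$$
\mu_1(\mathbf 1)=\frac{2N}\pi\Big(1-2\sin\frac{\pi s}{2N}\Big).
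$$

The function $\mu_1(\omega)$ is superadditive and invariant under cyclic shifts of $\omega$, so unequal weights cannot help. Thus (5) holds exactly when $3s<N$. Any two rows are independent, however, so a centralized search over attacked sets is resilient whenever $2s\le N-2$.

## 6. Conclusion and Future Work

For systems of spectral radius one with process noise, the margin condition decides whether a filter of the form (9) with mode-preserving gain can be secured. When it holds, one communication per sample suffices on every connected graph. With a finite window and more communication, the same condition suffices for arbitrarily unstable systems.

We have not optimized the constants, and $\epsilon_0$ in Theorem 1 may be small. We also give no efficient general test for (5). Other open problems are the exact condition for gains that are not mode-preserving, and the largest growth rate that Algorithm 1 can handle with $L=1$ on a given graph.

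## Appendix

For Algorithm 1, put

$$
u_i(t)=\operatorname{sat}_{\beta(t)}\big(C_iA\hat x_i(t-1)-y_i(t)\big),\qquad g_i(t)=-w(t-1)-\omega_iPC_i^{\sf T}u_i(t).
$$

Let $\tilde e=\frac1N\sum_ie_i$. Let $\bar E$ stack the vectors $e_i-\tilde e$, and let $G$ stack the $g_i$. Then $\bar E(0)=0$ and

$$
\begin{aligned}
\tilde e(t)&=A\tilde e(t-1)+\frac1N\sum_ig_i(t),\\
\bar E(t)&=\big((W^L-J)\otimes A\big)\bar E(t-1)+\big((W^L-J)\otimes I\big)G(t).
\end{aligned} \tag{11}
$$

We use two further facts. First, if $\mu_r(\omega)>0$, uniform convergence in (4) gives an integer $T$ and $\nu>0$ with

$$
\frac1T\sum_{k=1}^T\phi_\omega(ZR^k\zeta)\ge\nu\|\zeta\|\qquad(\zeta\in\operatorname{range}\Pi). \tag{12}
$$

Second, for $\nu,\beta>0$ and $\Lambda\ge2\nu^2$,

$$
y^2-2\nu\beta y+\Lambda\beta^2\le\Big(1-\frac{\nu^2}\Lambda\Big)\Big(\frac{\Lambda\beta}\nu\Big)^2\qquad(0\le y\le\Lambda\beta/\nu). \tag{13}
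$$

The left side is convex in $y$, so (13) follows by checking the two endpoints.

### A. Proof of Theorem 1

We treat $A'$ directly. Equations (11) remain valid with the nominal $A$ if $u_i$ is formed with $A'$ and the term $-w(t-1)$ in $g_i$ is replaced by

$$
\varpi_i(t)=(A'-A)e_i(t-1)-w(t-1).
$$

All implied constants depend only on $A,Z,C,s,\omega,\mathcal G$, and $\epsilon$ is taken small in terms of them. Put $\theta=1-\epsilon/4$, so that $\theta\beta(t-1)\le\beta(t)\le\beta(t-1)$.

Let $t^*$ be the first time at which $\max_i\|e_i(t)\|>\epsilon^{-2}\beta(t)$, or $\infty$ if there is none. Then $t^*\ge1$. Until the last paragraph of the proof, all times are at most $t^*$. For these times,

$$
\|\varpi_i(t)\|\le\epsilon^m\beta(t-1)+b_w\le3\epsilon^m\beta(t).
$$

*Step 1: disagreement and stable modes.* Since $P_\epsilon=O(1)$, we have $G(t)=O(\beta(t))$. The powers of $A$ grow at most polynomially, so (11) gives

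$$
\|\bar E(t)\|\le O(\beta(t))\sum_{k\ge0}\gamma^{k+1}\theta^{-k}\|A^k\|=O(\beta(t)).
$$

Write $\tilde e=ZD_\epsilon\xi+e_s$ with $e_s\in\mathcal X_s$. The component $e_s$ obeys an exponentially stable recursion with input $O(\beta(t))$, and $\eta_0\theta^t\le\beta(t)$. Hence $e_s(t)=O(\beta(t))$.

*Step 2: rescaling.* Define

$$
\chi(t)=\frac{\epsilon\,\xi(t)}{\beta(t)},\qquad \sigma(t)=\frac{u(t)}{\beta(t)}\in[-1,1]^N,\qquad \kappa(t)=\frac{\beta(t-1)}{\beta(t)},
$$

and let $\Omega=\operatorname{diag}(\omega)$. Since $\|D_\epsilon^{-1}\|\le\epsilon^{1-m}$, we have $\chi(0)=O(\epsilon^2)$. By (6), (8), and (11),

$$
\chi(t)=\kappa(t)R(I+\epsilon M)\chi(t-1)-\frac\epsilon NQ^{-1}\Pi Z^{\sf T}C^{\sf T}\Omega\sigma(t)+O(\epsilon^2). \tag{14}
$$

*Step 3: one time step.* Write $\chi=\chi(t-1)$ and suppose $\|\chi\|\le1$. Then $\epsilon\xi(t-1)=O(\beta(t))$. For an honest sensor, Step 1 and (6) show that the argument of the saturation in $u_i(t)$ is

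$$
C_i\big(Ae_i(t-1)+\varpi_i(t)\big)-v_i(t)=C_iZR\Pi\xi(t-1)+O(\beta(t)).
$$

Apply Lemma 1 with $z=ZR\Pi\xi(t-1)$, and multiply by $\epsilon/(\beta(t-1)\beta(t))$. This gives

$$
(CZR\Pi\chi)^{\sf T}\Omega\sigma(t)\ge\phi_\omega(ZR\Pi\chi)-O(\epsilon).
$$

Let $V(t)=\chi(t)^{\sf T}Q\chi(t)$. We have $R^{\sf T}QR=Q$ and $0\le\kappa(t)-1\le\epsilon/4+O(\epsilon^2)$. By (7), $2\chi^{\sf T}QM\chi=\|\Pi\chi\|^2-V(t-1)$. Expanding (14) therefore yields

$$
V(t)-V(t-1)\le\epsilon\Big[-\frac{V(t-1)}2+\|\Pi\chi\|^2-\frac2N\phi_\omega(ZR\Pi\chi)\Big]+O(\epsilon^2). \tag{15}
$$

*Step 4: averaging.* Take $T,\nu$ from (12). Choose $V_0>0$, independent of $\epsilon$, so that $\chi^{\sf T}Q\chi\le2V_0$ implies $\|\chi\|\le\min\{1,2\nu/N\}$.

Suppose $V(t)\le V_0$. For $0\le k\le T$, (14) gives $\chi(t+k)=R^k\chi(t)+O(\epsilon)$. Thus $V(t+k)=V(t)+O(\epsilon)\le2V_0$, and (15) applies throughout this block. Summing (15) and using (12),

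$$
\begin{aligned}
V(t+T)&\le V(t)+\epsilon T\Big[-\frac{V(t)}2+\|\Pi\chi(t)\|^2-\frac{2\nu}N\|\Pi\chi(t)\|\Big]+O(\epsilon^2)\\
&\le(1-\epsilon T/2)V_0+O(\epsilon^2)\le V_0.
\end{aligned}
$$

Since $V(0)\le V_0$, induction over blocks, including a possibly incomplete last block, gives $\|\chi(t)\|\le1$ for all $t\le t^*$.

Together with Step 1, this shows $\|e_i(t)\|\le c\beta(t)/\epsilon$ for $t\le t^*$. When $\epsilon<1/c$, a finite $t^*$ would contradict its definition. Hence $t^*=\infty$. ∎

### B. Proof of Lemma 2

*Part 1, a single modulus.* Fix $r$ and $\omega$ with $\mu_r(\omega)>0$, and take $T,\nu$ from (12). For a large integer $K$, put $\epsilon=1/(KT)$ and

$$
F^{r}(z)=\sum_{k=1}^{KT}\phi_\omega(r^{-k}A^kz)\qquad(z\in\mathbb R^n).
$$

Let $z=ZD_\epsilon\xi$ with $\|\xi\|=1$. For $0\le j<K$ and $jT<k\le(j+1)T$, (6) gives, uniformly,

$$
r^{-k}A^kz=ZD_\epsilon R^k(I+\epsilon M)^k\xi=ZR^k\Pi e^{jM/K}\xi+O(1/K).
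$$

Applying (12) to each block of $T$ terms,

$$
\frac{F^r(z)}{KT}\ge\frac\nu K\sum_{j=0}^{K-1}\|\Pi e^{jM/K}\xi\|-O(1/K)=\nu\int_0^1\|\Pi e^{\tau M}\xi\|\,d\tau-O(1/K).
$$

The integral has a positive minimum on the unit sphere. Fix $K$ large enough that $F^r>0$ on $\mathcal X_r\setminus\{0\}$.

*Part 1, all moduli.* Write $z=\sum_rz_r$ with $z_r\in\mathcal X_r$. Homogeneity and Lipschitz continuity give $c_1,c_2>0$ with

$$
F^r(z)\ge c_1\|z_r\|-c_2\sum_{r'\ne r}\|z_{r'}\|.
$$

For a large parameter $\sigma$, set

$$
\tau_r=\lceil\sigma\ln r\rceil,\qquad \kappa_r=e^{-\sigma(\ln r)^2/2},\qquad F(z)=\sum_{r\in\mathcal R}\kappa_rF^r(A^{\tau_r}z).
$$

For large $\sigma$, the time windows of the summands are disjoint, so $F=F_h$ for suitable weights $h$.

There is a polynomial $p$ such that $\|A^{\tau_{r'}}z_r\|$ lies within a factor $p(\sigma)$ of $r^{\tau_{r'}}\|z_r\|$ for all $r,r'$. Hence

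$$
F(z)\ge\sum_r\|z_r\|\Big(\frac{c_1\kappa_rr^{\tau_r}}{p(\sigma)}-c_2p(\sigma)\sum_{r'\ne r}\kappa_{r'}r^{\tau_{r'}}\Big).
$$

Up to a factor between $1$ and $r$, the number $\kappa_{r'}r^{\tau_{r'}}$ equals

$$
e^{\sigma(\ln r)^2/2}\,e^{-\sigma(\ln r-\ln r')^2/2}.
$$

The term $r'=r$ dominates exponentially in $\sigma$. Every coefficient of $\|z_r\|$ is therefore positive for large $\sigma$.

*Part 2.* Put $\omega=\sum_kr^kh(k)$. Since (5) fails at $r$, there is a unit $z_0\in\mathcal U_r$ with $\bar\phi_\omega(z_0)\le0$. By shift invariance of the mean and superadditivity in the weights,

$$
\lim_{T\to\infty}\frac1T\sum_{j=1}^TF_h(r^{-j}A^jz_0)=\sum_kr^k\bar\phi_{h(k)}(z_0)\le\bar\phi_\omega(z_0)\le0.
$$

The closure of the orbit $\{r^{-j}A^jz_0\}$ is compact and excludes zero. The minimum of $F_h$ on it is nonpositive. ∎

### C. Proof of Theorem 2

We first check the claims about mode-preserving gains. Let $A^{\sf T}p=\lambda p$ with $|\lambda|=1$. If $\|A\|\le1$, then

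$$
\|Ap-\bar\lambda p\|^2=\|Ap\|^2-\|p\|^2\le0, \tag{16}
$$

so $I$ is mode-preserving.

For $P_\epsilon$, put $y=Z^{\sf T}p$, so that $(R+B)^{\sf T}y=\lambda y$. The matrix $R^{\sf T}$ is diagonalizable and commutes with the nilpotent $B^{\sf T}$. Thus $R^{\sf T}y=\lambda y$, that is, $Ry=\bar\lambda y$. The vector $y'=\Pi Q^{-1}D_\epsilon y$ satisfies $Ry'=\bar\lambda y'$ and $By'=0$. Since $P_\epsilon^{\sf T}p=Zy'$, the gain $P_\epsilon$ is mode-preserving.

Theorem 1 now gives 1)⇒2). The implication 2)⇒3) is immediate, and Lemma 2 gives 1)⇔4). It remains to show that a filter (9) with mode-preserving $P$ is not resilient when (5) fails.

*Reduction to bounded nonlinearities.* Let $\hat u_j(t)$ be the value of $\psi_{j,t}$ in (9). Then

$$
\tilde e(t)=A\tilde e(t-1)-w(t-1)+\frac1N\sum_jPC_j^{\sf T}\hat u_j(t).
$$

If $PC_j^{\sf T}=0$, replace $\psi_{j,t}$ by zero. If some remaining $\psi_{j,t}$ is unbounded, attacking sensor $j$ makes $\|\tilde e(t)\|$ arbitrarily large. If this is possible at infinitely many times, we are done. Otherwise, fix a time $t_0$ after which all $\psi_{j,t}$ are bounded, any history up to $t_0$, and a horizon $H$.

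For $0\le k\le H$, let $\bar\psi_j(k)$ and $h_j(k)$ be the midpoint and half-length of the interval $[\inf\psi_{j,t_0+1+k},\ \sup\psi_{j,t_0+1+k}]$.

*A test trajectory.* Let $\mathcal U^*$ be the analogue of $\mathcal U_1$ for $A^{\sf T}$. The two spaces have equal dimension, and the restriction of $A^{\sf T}$ to $\mathcal U^*$ has bounded positive and negative powers. For $p\in\mathcal U^*$, put $p_k=(A^{\sf T}|_{\mathcal U^*})^{-k}p$. Mode preservation gives $z:=P^{\sf T}p\in\mathcal U_1$ and $P^{\sf T}p_k=A^kz$ for $k\ge0$.

There is a nonzero $p\in\mathcal U^*$ with $F_h(P^{\sf T}p)\le0$. This is trivial if $P^{\sf T}$ has a kernel in $\mathcal U^*$. Otherwise $P^{\sf T}$ maps $\mathcal U^*$ onto $\mathcal U_1$, and Lemma 2 applies. Since $F_h$ is even, we may choose the sign of $p$ so that

$$
\Theta(p):=p_{-1}^{\sf T}\tilde e(t_0)+\frac1N\sum_{k=0}^H\sum_j\bar\psi_j(k)\,C_jA^kP^{\sf T}p\ge0.
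$$

*The attack.* At time $t=t_0+1+k$, take $w(t-1)=-b_wp_k/\|p_k\|$, and attack a minimizing set for $\phi_{h(k)}(A^kz)$. On this set, drive $\hat u_j(t)$ arbitrarily close to $\bar\psi_j(k)+h_j(k)\operatorname{sgn}(C_jA^kz)$. Every other sensor satisfies $|\hat u_j(t)-\bar\psi_j(k)|\le h_j(k)$. Up to an arbitrarily small loss, therefore,

$$
\sum_j\big(\hat u_j(t)-\bar\psi_j(k)\big)C_jA^kz\ge-\phi_{h(k)}(A^kz).
$$

Keep the total loss below $b_w\|p_0\|$. Since $p_k^{\sf T}A=p_{k-1}^{\sf T}$, telescoping gives

$$
p_H^{\sf T}\tilde e(t_0+1+H)\ge\Theta(p)-\frac{F_h(z)}N+b_w\sum_{k=1}^H\|p_k\|\ge b_w\sum_{k=1}^H\|p_k\|.
$$

Hence $\|\tilde e(t_0+1+H)\|\ge c\,b_wH$, where $c>0$ depends only on $A$. The history up to $t_0$ was arbitrary. Concatenating such attacks with $H\to\infty$ gives one admissible execution with unbounded error. ∎

### D. Proof of Theorem 3

For the original filter with $a=\|A\|$ and $a\gamma^L<1$, (11) gives

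$$
\|\bar E(t)\|\le\frac{\sqrt N\beta\gamma^L}{1-a\gamma^L}. \tag{17}
$$

*Part 1.* By (16), applied to both $A$ and $A^{\sf T}$, the spaces $\mathcal U_1$ and $\mathcal U_1^\perp$ are invariant. The matrix $A$ is orthogonal on the first and Schur stable on the second. Let $\xi(t)$ be the orthogonal projection of $\tilde e(t)$ onto $\mathcal U_1$.

In this part, implied constants are independent of $\eta_0$. For all large $t$, we have $\tilde e(t)-\xi(t)=O(1)$. With (17), an honest sensor thus has $u_i(t)=\operatorname{sat}_\beta(C_iA\xi(t-1)+O(1))$. Lemma 1 gives

$$
\|\xi(t)\|^2\le\|\xi(t-1)\|^2+2b_w\|\xi(t-1)\|-\frac{2\beta}N\phi_{\mathbf 1}(A\xi(t-1))+O(1).
$$

If $\beta\mu>Nb_w$, choose $T$ and $\delta>0$ such that

$$
\frac\beta{NT}\sum_{k=1}^T\phi_{\mathbf 1}(A^kz)\ge(b_w+\delta)\|z\|\qquad(z\in\mathcal U_1).
$$

For $k\le T$, we have $\xi(t+k)=A^k\xi(t)+O(1)$. Summing over $T$ steps gives, for some $c>0$,

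$$
\|\xi(t+T)\|^2\le\|\xi(t)\|^2-2T\delta\|\xi(t)\|+c.
$$

The squared norm falls by at least $c$ when $\|\xi(t)\|\ge c/(T\delta)$. Otherwise its next value is at most $(c/(T\delta))^2+c$. It therefore eventually stays below this number, which proves resilience.

If $\beta\mu<Nb_w$, take a unit $z\in\mathcal U_1$ attaining $\mu$, and set $w(t-1)=-b_wA^tz$. Attack a minimizing set for $\phi_{\mathbf 1}(A^tz)$, and force $u_i(t)=-\beta\operatorname{sgn}(C_iA^tz)$ on it. Then

$$
(A^tz)^{\sf T}\tilde e(t)-(A^{t-1}z)^{\sf T}\tilde e(t-1)\ge b_w-\frac\beta N\phi_{\mathbf 1}(A^tz).
$$

Summing over $t$ proves the stated growth rate.

*Part 2.* Put $z=A\tilde e(t-1)-w(t-1)$, so that $\tilde e(t)=z-\frac1NC^{\sf T}u(t)$. Apply Lemma 1 with $\delta_i=C_iA(e_i-\tilde e)(t-1)-v_i(t)$. By (17) and $\beta\ge2b_v$,

$$
\frac1N\sum_i|\delta_i|\le\beta\Big(\frac{a\gamma^L}{1-a\gamma^L}+\frac12\Big).
$$

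Since $\|\frac1NC^{\sf T}u\|\le\beta$, it follows that

$$
\|\tilde e(t)\|^2\le\|z\|^2-2\nu\beta\|z\|+\Big(\frac{4a\gamma^L}{1-a\gamma^L}+\frac72\Big)\beta^2\le\|z\|^2-2\nu\beta\|z\|+\Lambda\beta^2.
$$

Let $r_0=\Lambda\beta/\nu$. As $\nu\le1$ and $\Lambda\ge4$, (13) shows that $\|z\|\le r_0$ implies $\|\tilde e(t)\|\le qr_0$. The conditions on $\beta$ give $a\eta_0+b_w\le r_0$ and $aqr_0+b_w\le r_0$. Induction and (17) complete the proof.

*Part 3.* If $\mu_0>0$, the inequalities $a\gamma^L<1$ and $aq<1$ hold at $a=1$, and hence near $a=1$. Part 2 then applies. If $\mu_0\le0$, take $A=I$. Then $\mu=\mu_0$, and part 1 gives divergence for every $\beta$. ∎

### E. Proof of Proposition 1

*Part 1.* For unit $z$, we have $|C_iz|\le1$. Thus $\sum_{i\notin S}|C_iz|\ge\sum_{i\notin S}|C_iz|^2\ge\lambda_0$ and $\sum_{i\in S}|C_iz|\le s$. The second assertion holds because the orbits in (4) stay away from zero.

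*Part 2.* Fix $r$. Choose coordinates on $\mathcal U_r$ in which $A/r$ is an orthogonal matrix $R$, and let $c_i$ represent $C_i$ in them. Put

$$
G_i=\lim_{T\to\infty}\frac1T\sum_{k=1}^T(c_iR^k)^{\sf T}c_iR^k.
$$

If $z=\sum_\lambda z_\lambda$ is the decomposition of $z$ over the distinct eigenvalues, then $z^{\sf T}G_iz=\sum_\lambda|c_iz_\lambda|^2$. The sum of any $N-d_r+1$ of the $G_i$ is therefore positive definite.

Choose $\tau$ with $n_r/d_r<\tau<1/(2s)$, and consider

$$
f(g)=\ln\det\Big(\sum_ie^{-g_i}G_i\Big)+\tau\|g\|_1\qquad(g\in\mathbb R_+^N).
$$

At least $N-d_r+1$ coordinates satisfy $g_i\le\|g\|_1/d_r$. Hence $f(g)\ge(\tau-n_r/d_r)\|g\|_1-O(1)$, and $f$ attains its minimum.

At a minimizer, put $\omega_i=e^{-g_i/2}$ and $\Gamma=\sum_i\omega_i^2G_i$. The optimality conditions $\partial f/\partial g_i\ge0$, together with $R^{\sf T}\Gamma R=\Gamma$, give

$$
\omega_i^2c_i\Gamma^{-1}c_i^{\sf T}=\omega_i^2\operatorname{tr}(\Gamma^{-1}G_i)\le\tau.
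$$

Let $z^{\sf T}\Gamma z=1$. By Cauchy–Schwarz, every $\omega_i|c_iR^kz|$ is at most $\sqrt\tau$. The time average of the sum of their squares is one. Consequently,

$$
\bar\phi_\omega(z)\ge\tau^{-1/2}-2s\sqrt\tau>0.
$$

*Part 3.* Let $Av=\lambda v$ with $|\lambda|=r$, where at most $2s$ sensors see $v$. Take $v$ real if $\lambda$ is real. For small $\delta>0$, the process noise $w(t)=\delta\operatorname{Re}((\lambda/r)^{t+1}v)$ is admissible. It moves the state away from the noise-free trajectory by

$$
\delta\Big(\sum_{k<t}r^k\Big)\operatorname{Re}\big((\lambda/r)^tv\big),
$$

which is unbounded. The outputs of the two trajectories differ on at most $2s$ sensors. Split these into two sets of size at most $s$, and attack one set in each execution so that the observations coincide. No estimator has bounded error in both executions. ∎

### F. Proof of Theorem 4

By Lemma 2 and homogeneity, there is $\nu>0$ with $F_h(z)\ge N\nu\|z\|$ on $\mathcal X_u$. At time $t$, decompose

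$$
\zeta_{i,l}-x(t-H)=z_{i,l}+e_s(t),\qquad z_{i,l}\in\mathcal X_u,\quad e_s(t)\in\mathcal X_s.
$$

All corrections lie in $\mathcal X_u$. Thus $e_s(t)$ is independent of $i$ and $l$, evolves in open loop, and is $O(b(t))$.

Consequently, if sensor $j$ is honest at time $t-H+k$, then

$$
\big|C_jA^k\zeta_{j,l-1}-y_j(t-H+k)-C_jA^kz_{j,l-1}\big|\le c_1b(t)
$$

for a constant $c_1$. Take $c_0\ge c_1$, so that this is at most $\beta_l=\beta_l(t)$ for $l\le L$.

*One communication.* Let $\tilde z_l$ be the average of the $z_{i,l}$, and let $\bar Z_l$ stack their deviations from it. Put

$$
\kappa=\max_j\sum_kh_j(k)\|A^k\|,\qquad K_1=\frac{2\sqrt N\kappa}{1-\gamma}.
$$

Each correction has norm at most $\kappa\beta_l$. Suppose $\|\bar Z_{l-1}\|\le K_1\beta_l$. Then

$$
\|\bar Z_l\|\le\gamma(K_1+\sqrt N\kappa)\beta_l\le\tfrac{1+\gamma}2K_1\beta_l.
$$

For each $k$, apply Lemma 1 to $A^k\tilde z_{l-1}$, with weights $h(k)$ and $|\delta_j|\le(\|A^k\|K_1+1)\beta_l$. Since $\Pi_u\tilde z_{l-1}=\tilde z_{l-1}$, summing over $k$ gives

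$$
\|\tilde z_l\|^2\le\|\tilde z_{l-1}\|^2-2\nu\beta_l\|\tilde z_{l-1}\|+\Lambda\beta_l^2.
$$

Here $\Lambda\ge2\nu^2$ depends only on $\nu$, $h$, $K_1$, and the norms $\|A^k\|$ for $k\le H$. Set

$$
K_2=\Lambda/\nu,\qquad q=\max\Big\{\tfrac{1+\gamma}2,\ \sqrt{1-\nu^2/\Lambda}\Big\}.
$$

By (13), the bounds

$$
\|\bar Z_{l-1}\|\le K_1\beta_l,\qquad \|\tilde z_{l-1}\|\le K_2\beta_l \tag{18}
$$

pass from $l$ to $l+1$, where $\beta_{L+1}=q\beta_L$.

*One sample.* Prediction multiplies $\|\bar Z_L\|$ and $\|\tilde z_L\|$ by at most $\|A\|$, and adds $O(b_w)$ to the latter. We have $\|A\|q^L\le1/4\le\theta/2$ and $b(t+1)\ge\theta b(t)$. Therefore

$$
\|A\|\,\beta_{L+1}(t)\le\tfrac12\beta_1(t+1).
$$

Since $\beta_1(t)\ge c_0b(t)$, a sufficiently large $c_0$, independent of $L$, absorbs the noise term. It also gives (18) for $l=1$ at the initial time $t=H+1$. Thus (18) holds at all times for $l=1,\dots,L+1$.

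In particular, $\|z_{i,L}\|\le(K_1+K_2)c_0b(t)$. Hence

$$
e_i(t)=A^H\big(z_{i,L}+e_s(t)\big)+O(b_w)=O(b(t)).
$$

If $\mu_0>0$, take $H=0$, $h(0)=\mathbf 1$, and $\nu=\mu_0/N$. Then $\kappa=1$, and $K_1$, $\Lambda$, and $q$ do not depend on $A$. ∎

## References

[1] X. He, X. Ren, H. Sandberg, and K. H. Johansson, "How to secure distributed filters under sensor attacks," *IEEE Trans. Autom. Control*, vol. 67, pp. 2843–2856, 2022; arXiv:2004.05409.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," arXiv:1205.5073.

[3] Y. Nakahira and Y. Mo, "Attack-resilient $H_2$, $H_\infty$, and $\ell_1$ state estimator," arXiv:1803.07053.

[4] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] D. Han, Y. Mo, and L. Xie, "Convex optimization based state estimation against sparse integrity attacks," arXiv:1511.07218.

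[6] Y. H. Chang, Q. Hu, and C. J. Tomlin, "Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks," arXiv:1512.03853.

[7] A. Kircher, L. Bako, E. Blanco, and M. Benallouch, "An optimization framework for resilient batch estimation in cyber-physical systems," arXiv:1906.01714.

[8] Z. Li, M. U. B. Niazi, C. Liu, Y. Mo, and K. H. Johansson, "Secure state estimation against sparse attacks on a time-varying set of sensors," *IFAC World Congress*, 2023.

[9] L. Bako, M. Nadri, V. Andrieu, and Q. Zhang, "Proximal observers for secure state estimation," arXiv:2401.06098.

[10] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," arXiv:2002.06605.

[11] Y. Mao and P. Tabuada, "Decentralized secure state-tracking in multi-agent systems," arXiv:2109.08264.

[12] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," arXiv:1802.09651.

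[13] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed estimation: Sensor attacks," arXiv:1709.06156.

[14] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed parameter estimation with heterogeneous data," arXiv:1812.08902.

[15] S. Ganesh, A. Reiffers-Masson, and G. Thoppe, "Online learning with adversaries: A differential-inclusion analysis," arXiv:2304.01525.

[16] N. Roy et al., "Tight convergence rates for online distributed linear estimation with adversarial measurements," arXiv:2604.06282.

[17] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[18] J.-P. Gauthier, H. Hammouri, and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[19] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

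[20] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *Proc. ITCS*, 2015.
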